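\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HYPE}{\texttt{HYPE}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{PAC-Bayes from a tangent line:\\
a simpler proof of the HYPE bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-contained proof of the PAC-Bayesian bound of Haddouche, Guedj,
Rivasplata and Shawe-Taylor for losses with a hypothesis-dependent range
(HYPE). Its only analytic input is $\log x\le x-1$. After a suitable shift of
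the loss, summing this inequality over the factors of one product performs the
concentration step and the change of measure together. No concentration
lemma, Taylor estimate or Jensen inequality is needed. The proof halves the
exponent in the original bound, and with this constant the accompanying
theorem on linear regression follows in two lines, in every dimension.
\end{abstract}

\section{Introduction}

PAC-Bayes theory, which goes back to \citet{stw} and \citet{mca}, bounds the
risk of a randomised predictor by its empirical risk and its divergence from a
prior (see \citealp{alq} for a survey). The classical results concern bounded
losses. \citet{hgrs} relaxed this requirement by letting the bound on the loss
depend on the predictor. Their main result, recalled below as
Theorem~\ref{th:source}, is a generalisation bound under this condition alone.

The proofs we know of share one plan: estimate an exponential moment for a
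fixed predictor, apply Markov's inequality, and pass from prior to posterior
by Jensen's inequality or the Donsker--Varadhan lemma. They differ in the
first step. \citet{hgrs} use the theory of self-bounding functions
\citep{blm}. One can use the lemma of \citet{hoe} instead, as \citet{lcg} do
for Lipschitz losses. The simplest option known to us is a second-order Taylor
bound on $e^{-x}$ \citep{mau}. This is the estimate behind the second-moment
PAC-Bayes bounds of \citet[Appendix~E]{rkss} and \citet[Section~4.3.1]{cwr};
see also \citet{hg} for a supermartingale approach.

We show that no second-order estimate is required. We shift the rescaled loss
so that the two ends of its range are reciprocals of each other. The
inequality $\log x\le x-1$, which already underlies the change of measure,
then gives the concentration too.

\paragraph{Contributions.}
(i) We prove the main theorem of \citet{hgrs} from $\log x\le x-1$ and
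Markov's inequality, with no intermediate lemma. We obtain the constant $1/4$
in place of $1/2$, and we do not need their assumption $P\ll Q$.
(ii) We deduce their softened bound and their regression bound in a few lines
each. The new element is the proof: the constant $1/4$ is not a record, since
Hoeffding's lemma gives $1/8$.

Three devices are borrowed. Products of affine factors of mean one come from
the betting approach to concentration, used in PAC-Bayes by \citet{jjko}.
Bounding $1/u$ by an affine function on an interval is the familiar step in
the proof of Kantorovich's inequality \citep{ren}. Summing $\log x\le x-1$
over a product is P\'olya's proof of the inequality of arithmetic and
geometric means \citep[see][]{hlp}.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes notation and recalls the theorem.
Section~\ref{sec:main} contains the whole proof.
Sections~\ref{sec:bounded}, \ref{sec:soft} and~\ref{sec:reg} treat bounded
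losses, softened losses and linear regression. Appendix~\ref{sec:existing}
compares the argument with earlier ones.

\section{Notation}\label{sec:notation}

Let $\cH$ and $\cZ$ be measurable spaces of predictors and of data, and let
$\ell:\cH\times\cZ\to[0,\infty)$ be a measurable loss. The sample
$\cS=(z_1,\dots,z_m)$ consists of independent draws from a distribution $\mu$.
Write
\[
R_m(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad
R(h)=\E_{z\sim\mu}[\ell(h,z)].
\]
For a probability measure $Q$ on $\cH$, $\E_Q$ denotes expectation over
$h\sim Q$, and we often omit the argument $h$. A \emph{prior} is a probability
measure $P$ on $\cH$ that does not depend on $\cS$. If $Q\ll P$ has density
$q$, then $\KL(Q\|P)=\E_Q[\log q]\in[0,\infty]$. A bound with an infinite
right-hand side holds trivially, so we leave out the case $\delta=0$.

\begin{definition}[\citealp{hgrs}]
Let $K:\cH\to(0,\infty)$ be measurable. The loss is \emph{$\HYPE(K)$
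compliant} if $\ell(h,z)\le K(h)$ for all $h$ and $z$.
\end{definition}

\begin{theorem}[\citealp{hgrs}, Theorem 3.4]\label{th:source}
Let $\ell$ be $\HYPE(K)$ compliant, and fix a prior $P$, $\alpha\in\mathbb R$
and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\cS$, every
$Q$ with $Q\ll P$ and $P\ll Q$ satisfies
\[
\E_Q[R]\le\E_Q[R_m]+\frac{\KL(Q\|P)+\log(1/\delta)}{m^\alpha}
+\frac1{m^\alpha}\log\E_P\Big[\exp\Big(\frac{K^2}{2m^{1-2\alpha}}\Big)\Big].
\]
\end{theorem}

\section{The bound via a tangent line}\label{sec:main}

We prove the following statement, which contains Theorem~\ref{th:source}.

\begin{theorem}\label{th:main}
Let $\ell$ be $\HYPE(K)$ compliant, and fix a prior $P$, $\alpha\in\mathbb R$
and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\cS$, every
$Q\ll P$ satisfies
\[
\E_Q[R]\le\E_Q[R_m]+\frac{\KL(Q\|P)+\log(\xi/\delta)}{m^\alpha},
\qquad\text{where }\;
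\xi=\E_P\Big[\exp\Big(\frac{K^2}{4m^{1-2\alpha}}\Big)\Big].
\]
\end{theorem}

\begin{proof}
Put $\eta=m^{\alpha-1}$ and $r=\eta K/2$, so that $\xi=\E_P[e^{mr^2}]$. We may
assume $\xi<\infty$. Define the following functions of $h$:
\[
a=\sqrt{1+r^2},\qquad u_i=a+r-\eta\,\ell(h,z_i),\qquad
v=\E_\cS[u_i]=a+r-\eta R .
\]
As $0\le\eta\ell\le2r$, we have $(u_i-a)^2\le r^2=a^2-1$, that is,
$u_i^2+1\le2au_i$. Hence $u_i$ and $v$ are positive, and
\begin{equation}\label{eq:shift}
u_i+\frac1{u_i}\le2a\le1+a^2=2+r^2 .
\end{equation}

Let $W=e^{mr^2}\prod_{i=1}^m(u_i/v)$. For fixed $h$ the factors $u_i/v$ are
independent with mean one, so $\E_\cS\E_P[W]=\xi$ by Tonelli's theorem. By
Markov's inequality, $\E_P[W]\le\xi/\delta$ with probability at least
$1-\delta$. Fix a sample in this event. Take any $Q\ll P$, with density $q$,
and set $T=\delta W/(\xi q)$ on $\{q>0\}$, a set of full $Q$-measure. Then
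$\E_Q[T]\le(\delta/\xi)\E_P[W]\le1$.

The positive numbers $1/u_1,\dots,1/u_m$, $v$ (taken $m$ times) and $T$ have
product $e^{mr^2}\delta/(\xi q)$. Summing $\log x\le x-1$ over them and using
\eqref{eq:shift} gives
\begin{align*}
mr^2-\log q-\log(\xi/\delta)
&\le\sum_{i=1}^m\Big(v+\frac1{u_i}-2\Big)+T-1\\
&\le mr^2+\sum_{i=1}^m(v-u_i)+T-1 .
\end{align*}
Since $\sum_i(v-u_i)=m^\alpha(R_m-R)$, this reads
\[
m^\alpha R\le m^\alpha R_m+\log q+\log(\xi/\delta)+T-1 .
\]
If $\E_Q[R_m]$ or $\KL(Q\|P)$ is infinite, there is nothing to prove.
Otherwise integrate with respect to $Q$ and use $\E_Q[T]\le1$.
\end{proof}

\begin{remark}[The choice of shift]
The gaps in $\log x\le x-1$ at $x=u$ and at $x=1/u$ are nonnegative, and their
sum $u+1/u-2$ contains no logarithm. So the gap at $u$ can be bounded by
algebra alone. The value of $a$ is chosen so that $(a-r)(a+r)=1$, which makes
this bound the same at both ends of the range $[a-r,a+r]$ of $u_i$. It also
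keeps the range positive however large $K(h)$ is, so no restriction on
$\alpha$ or $K$ arises.
\end{remark}

\begin{remark}[The exponential moment]
Leaving $T$ out of the sum gives $e^{m^\alpha(R-R_m)}\le W$ for every $h$ and
every sample. Therefore
\[
\E_\cS\big[e^{m^\alpha(R(h)-R_m(h))}\big]
\le\exp\Big(\frac{K(h)^2}{4m^{1-2\alpha}}\Big).
\]
Thus Theorem~3.3 of \citet{hgrs}, the key step of their proof, comes out as a
by-product.
\end{remark}

\section{A check: bounded losses}\label{sec:bounded}

If $K$ is a constant $C$, the bound of Theorem~\ref{th:main} becomes
\[
\E_Q[R]\le\E_Q[R_m]+\frac{\KL(Q\|P)+\log(1/\delta)}{m^\alpha}
+\frac{C^2}{4m^{1-\alpha}} .
\]
This implies Proposition~4.1 of \citet{hgrs}, whose last term is twice as
large. In Catoni's classical bound, which relies on Hoeffding's lemma, that
term is half as large \citep[see][Theorem~2.1]{alq}.

\section{Bounds with a softened loss}\label{sec:soft}

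\begin{definition}[\citealp{hgrs}]
A \emph{softening function} is a non-decreasing map
$\psi:[0,\infty)\to[0,\infty)$ with $\psi(x)=x$ for $x\le1$ and $\psi(x)\le x$
for $x\ge1$. For $s>0$, put
$R_{m,\psi,s}(h)=\frac sm\sum_{i=1}^m\psi(\ell(h,z_i)/s)$.
\end{definition}

The next result contains Theorem~5.5 of \citet{hgrs}, which has $2$ in place
of $4$ and also assumes $P\ll Q$ and $\E_Q[K]<\infty$.

\begin{theorem}\label{th:soft}
In the setting of Theorem~\ref{th:main}, fix a softening function $\psi$ and
$s>0$. With probability at least $1-\delta$ over $\cS$, every $Q\ll P$
satisfies
\begin{align*}
\E_Q[R]\le{}&\E_Q[R_{m,\psi,s}]+\E_Q\big[K\ind\{K\ge s\}\big]
+\frac{\KL(Q\|P)+\log(1/\delta)}{m^\alpha}\\
&+\frac1{m^\alpha}\log\E_P\Big[\exp\Big(
\frac{s^2\psi(K/s)^2}{4m^{1-2\alpha}}\Big)\Big].
\end{align*}
\end{theorem}

\begin{proof}
The loss $\ell'=s\psi(\ell/s)$ is $\HYPE(s\psi(K/s))$ compliant, because
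$\psi$ is non-decreasing. We have $\ell=\ell'$ where $K<s$, and $\ell\le K$
everywhere, so $\ell\le\ell'+K\ind\{K\ge s\}$. Integrate this with respect to
$Q\otimes\mu$ and apply Theorem~\ref{th:main} to $\ell'$.
\end{proof}

\section{Linear regression}\label{sec:reg}

Let $\cH=\mathbb R^N$ with the Euclidean norm. If $\|x\|\le B$ and $|y|\le C$,
the loss $|\langle h,x\rangle-y|$ is at most $B\|h\|+C$. The following theorem
covers every loss with this bound.

\begin{theorem}\label{th:reg}
Let $N\ge1$, and let $\ell$ be $\HYPE(K)$ compliant with $K(h)=B\|h\|+C$,
where $B>0$ and $C\ge0$. Fix $\alpha\in\mathbb R$, $\delta\in(0,1]$ and
$t\in(0,1)$, and let $P=\mathcal N(0,\sigma^2I_N)$ with
$\sigma^2=tm^{1-2\alpha}/B^2$. With probability at least $1-\delta$ over
$\cS$, every $Q\ll P$ satisfies
\[
\E_Q[R]\le\E_Q[R_m]+\frac{\KL(Q\|P)+\log(1/\delta)}{m^\alpha}
+\frac{C^2}{2m^{1-\alpha}}+\frac N{m^\alpha}\log\frac1{\sqrt{1-t}} .
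\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:main}. Since $K(h)^2\le2B^2\|h\|^2+2C^2$,
\[
\xi\le e^{C^2/(2m^{1-2\alpha})}
\int_{\mathbb R^N}\frac{e^{-(1-t)\|h\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{N/2}}\,dh
=e^{C^2/(2m^{1-2\alpha})}(1-t)^{-N/2}.\qedhere
\]
\end{proof}

This contains Theorem~6.1 of \citet{hgrs}. That theorem assumes $N\ge6$ and
$P\ll Q$, and its right-hand side exceeds ours by
\[
\frac{\log2}{m^\alpha}+\frac{C^2}{2f(t)m^{1-\alpha}}
+\frac N{m^\alpha}\log\Big(1+\frac C{\sqrt{2f(t)m^{1-2\alpha}}}\Big)>0,
\qquad f(t)=\frac{1-t}t .
\]

\begin{remark}\label{rem:half}
The original proof handles the cross term $2BC\|h\|$ with spherical
coordinates, a binomial expansion and estimates on the Gamma function. Here
the factor $2$ gained in Theorem~\ref{th:main} absorbs that term. With the
constant $1/2$, the integral above would diverge for $t\ge1/2$. For the
absolute loss, \citet[Section~4]{lcg} also reduce to a plain Gaussian
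integral, by subtracting the loss of the zero predictor and using Hoeffding's
lemma and a union bound.
\end{remark}

\section{Conclusion}

Once the loss is shifted so that its range has reciprocal endpoints, the
\HYPE{} bound follows from Markov's inequality and the tangent line to the
logarithm at $1$. The resulting constant is good enough to make the softened
bound and the regression bound of \citet{hgrs} immediate corollaries.

\begin{thebibliography}{99}

\bibitem[Alquier(2021)]{alq}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds.
arXiv:2110.11216, 2021.

\bibitem[Boucheron et~al.(2009)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. On concentration of self-bounding
functions. \emph{Electronic Journal of Probability}, 14:1884--1899, 2009.

\bibitem[Chugg et~al.(2023)]{cwr}
B.~Chugg, H.~Wang and A.~Ramdas. A unified recipe for deriving (time-uniform)
PAC-Bayes bounds. \emph{Journal of Machine Learning Research}, 2023.
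arXiv:2302.03421.

\bibitem[Haddouche and Guedj(2023)]{hg}
M.~Haddouche and B.~Guedj. PAC-Bayes generalisation bounds for heavy-tailed
losses through supermartingales. \emph{Transactions on Machine Learning
Research}, 2023. arXiv:2210.00928.

\bibitem[Haddouche et~al.(2020)]{hgrs}
M.~Haddouche, B.~Guedj, O.~Rivasplata and J.~Shawe-Taylor. PAC-Bayes
unleashed: generalisation bounds with unbounded losses. arXiv:2006.07279,
2020. Statement numbers refer to the arXiv version.

\bibitem[Hardy et~al.(1952)]{hlp}
G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}, second
edition. Cambridge University Press, 1952.

\bibitem[Hoeffding(1963)]{hoe}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jang et~al.(2023)]{jjko}
K.~Jang, K.-S.~Jun, I.~Kuzborskij and F.~Orabona. Tighter PAC-Bayes bounds
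through coin-betting. In \emph{COLT}, 2023. arXiv:2302.05829.

\bibitem[Lemire Paquin et~al.(2026)]{lcg}
A.~Lemire Paquin, B.~Chaib-Draa and P.~Gigu\`ere. Smoothness-based
derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

\bibitem[Maurer(2003)]{mau}
A.~Maurer. A bound on the deviation probability for sums of non-negative
random variables. \emph{Journal of Inequalities in Pure and Applied
Mathematics}, 4(1), 2003.

\bibitem[McAllester(1998)]{mca}
D.~McAllester. Some PAC-Bayesian theorems. In \emph{COLT}, 1998.

\bibitem[Rennie(1963)]{ren}
B.~C.~Rennie. On a class of inequalities. \emph{Journal of the Australian
Mathematical Society}, 3:442--448, 1963.

\bibitem[Rivasplata et~al.(2020)]{rkss}
O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari and J.~Shawe-Taylor. PAC-Bayes
analysis beyond the usual bounds. In \emph{NeurIPS}, 2020. arXiv:2006.13057.

\bibitem[Shawe-Taylor and Williamson(1997)]{stw}
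J.~Shawe-Taylor and R.~C.~Williamson. A PAC analysis of a Bayesian estimator.
In \emph{COLT}, 1997.

\end{thebibliography}

\appendix

\section{Existing proofs}\label{sec:existing}

Nothing in this appendix is used in the proofs above.

\subsection{Haddouche et al., 2020}

The original proof shows that $\sum_i(1-\ell(h,z_i)/K(h))$ is
$(1/3,2m/3)$-self-bounding. It applies the exponential moment inequality of
\citet{blm}, which is proved by the entropy method, and inserts the result in
a general PAC-Bayes theorem. Section~\ref{sec:main} replaces all three steps.

\subsection{Hoeffding, 1963; Lemire Paquin et al., 2026}

Hoeffding's lemma states that $\log\E[e^{X-\E X}]\le c^2/8$ when $X$ lies in
an interval of length $c$. Applying it for each $h$ inside a general PAC-Bayes
theorem, as in \citet[Section~3]{lcg}, gives Theorem~\ref{th:source} with
$1/8$. The work then lies in the two cited results. The usual proof of the
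lemma reduces to a two-point distribution by convexity, bounds the second
derivative of its log-Laplace transform, and applies Taylor's theorem. The
textbook symmetrisation argument gives $1/2$ from an independent copy of $X$,
Jensen's inequality and the series comparison $\cosh x\le e^{x^2/2}$.

\subsection{Maurer, 2003; Rivasplata et al., 2020; Chugg et al., 2023}

With $\eta=m^{\alpha-1}$, the second-moment argument reads
\[
\E_\mu[e^{-\eta\ell}]\le1-\eta R+\tfrac12\eta^2\E_\mu[\ell^2]
\le\exp\big(-\eta R+\tfrac12\eta^2K^2\big).
\]
Independence, Markov's inequality and a change of measure then give
Theorem~\ref{th:source}. This route has three analytic steps: the Taylor bound
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, the tangent bound $1+x\le e^x$, and the
change of measure. Our proof keeps only the tangent bound. The Taylor bound
gives way to the expansion of a square in \eqref{eq:shift}, and the change of
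measure becomes one more factor in the product.

The second-moment proof is itself short, so our saving over it is in
ingredients rather than in lines. It has the merit of applying to any
nonnegative loss with a second moment. On the other hand, its constant $1/2$
does not permit the two-line proof of Theorem~\ref{th:reg}
(Remark~\ref{rem:half}).

\subsection{Jang et al., 2023}

Since $u_i/v=1+(\eta/v)(R-\ell(h,z_i))$, the product in $W$ is a gambler's
wealth, of the kind studied by \citet{jjko} for losses in $[0,1]$. To reach a
McAllester-type bound they use a change of measure and the second-order
estimate $\log(1+x)\ge x-x^2$ for $x\ge-0.68$, which limits the size of the
bet. The bet $\eta/v$ produced by our shift is admissible for every value of
$K(h)$ and needs no such estimate.

\end{document}
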